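# Minimax classification on convex sets with missing covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-group classification is studied when the classes are uniform on unknown convex bodies in $\mathbb R^D$, $D=d+s$, and the last $s$ covariates may be missing at random, both in the data and in the new observation. Demirdjian and Mojirsheibani (2018) considered strong consistency in this problem. Here the minimax excess risk is determined up to constants, separately for complete and incomplete new observations, and uniformly in the proportion $\pi$ of complete cases. The rate for incomplete observations contains the term
$$\big(n+(n\pi)^{(D+3)/(D+1)}\big)^{-2/(d+4)},$$
which is shown to be the minimax $L_1$ rate for estimating a $d$-dimensional marginal of a convex body. For fixed $\pi$ and $s\ge2$, this is faster than both the rate for estimating the body and the best rate available from the first $d$ covariates. A single classifier attains the minimax rates for every fixed $\pi$ without knowing the smoothness of the missingness mechanism, and is strongly consistent under every mechanism.

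## 1 Introduction

Suppose that a label $Y\in\{0,1\}$ is to be predicted from $Z=(X,V)\in\mathbb R^d\times\mathbb R^s$, where $d,s\ge1$ and $D=d+s$. The vector $X$ is always available, whereas $V$ is seen only when an indicator $\delta$ equals $1$. A classifier $\phi$ thus consists of a rule $\phi_1(Z)$ for complete cases and a rule $\phi_0(X)$ for incomplete ones. Let $g_{a,y}$ be the sub-probability density of the observed covariates on the event $\{\delta=a,Y=y\}$. The error probability $L(\phi)$ is minimized by the Bayes classifier
$$\phi_{B,a}=I\{g_{a,1}>g_{a,0}\},\qquad a=0,1;$$
see Mojirsheibani and Montazeri (2007), and Devroye et al. (1996) for background. We have $L(\phi)-L(\phi_B)=\mathcal E_0(\phi)+\mathcal E_1(\phi)$, where
$$\begin{aligned}\mathcal E_a(\phi)&=P\{\phi\ne Y,\delta=a\}-P\{\phi_B\ne Y,\delta=a\}\\&=\int|g_{a,1}-g_{a,0}|\,I\{\phi_a\ne\phi_{B,a}\}.\end{aligned}\tag{1.1}$$
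For a rule built from $n$ iid observations, these quantities are conditional on the data. By (1.1), a plug-in rule $\phi_a=I\{\hat g_{a,1}>\hat g_{a,0}\}$ satisfies
$$\mathcal E_a(\phi)\le\|\hat g_{a,1}-g_{a,1}\|_1+\|\hat g_{a,0}-g_{a,0}\|_1.\tag{1.2}$$

Demirdjian and Mojirsheibani (2018) considered classes that are uniform on unknown convex sets $C_0$ and $C_1$. Their main theorem asserts the strong consistency of a rule made from convex hulls and kernel estimates of the missingness mechanism. It gives no rate. Uniformity can be imposed here in two ways, where $C_y'$ denotes the projection of $C_y$ on $\mathbb R^d$.

- **Model U.** Given $\delta=1$ and $Y=y$, $Z$ is uniform on $C_y$. Given $\delta=0$ and $Y=y$, $X$ is uniform on $C_y'$.
- **Model S.** Given $Y=y$, $Z$ is uniform on $C_y$, and $V$ is missing at random: $P\{\delta=1\mid Z,Y=y\}=q_y(X)$.

Their assumptions are worded as in Model U, while their posterior probabilities are computed from uniformity given $Y$ alone. We treat both models. Model S is the harder one, because the density of $X$ in each class is then the normalized section volume function of an unknown convex body.

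Several related rates are known. The hull of $n$ uniform points estimates a convex body at the optimal rate $n^{-2/(D+1)}$ (Korostelev and Tsybakov (1993), Mammen and Tsybakov (1995), Brunel (2017)). Its volume can be estimated at the faster rate $n^{-(D+3)/(2D+2)}$ by correcting for the part that is missed (Gayraud (1997), Baldin and Reiß (2016)). Last and Molchanov (2022) extend this correction to linear functionals when the intensity is known on the hull. Marginals of convex bodies are log-concave, and Kur et al. (2019) show that the $L_1$ rate for log-concave densities on $\mathbb R^d$ is $n^{-2/(d+4)}$, up to logarithms.

For missing data, Sell et al. (2023) obtain minimax classification rates, up to logarithms, under smoothness and anova-type assumptions and with a fully observed new point. Chérief-Abdellatif and Näf (2026) estimate smooth densities from data missing at random. The benefit of covariates seen only in training is the subject of Vapnik and Vashist (2009). To our knowledge, neither the minimax risk in Model S nor the optimal rate for estimating a marginal from points of the body has been determined before.

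In Section 2 we estimate a marginal of a convex body from incomplete data. We borrow from the volume literature the idea of correcting the hull with a second sample, and turn the correction into a regression problem that does not involve the mechanism. Section 3 treats the simpler Model U. Section 4 contains the main result, Theorem 3, which gives matching upper and lower bounds in Model S with no logarithmic factors and no conditions on the boundaries. It ends with an adaptive rule that is strongly consistent for every distribution. Our estimators search over finite nets, and no computational efficiency is claimed.

## 2 Estimation

Let $\mu$ denote Lebesgue measure and $B$ the unit ball, in the appropriate dimension. A convex body is a compact convex set with nonempty interior. For a compact convex $G\subset\mathbb R^D$, write $G'$ for its projection on $\mathbb R^d$, $G_x\subset\mathbb R^s$ for its section at $x$, and $v_G(x)=\mu(G_x)$. For a body $G$, put $f_G=v_G/\mu(G)$. Convexity gives $v_G((x_0+x)/2)\ge2^{-s}v_G(x_0)$ for $x_0,x\in G'$. Integrating over $x$ yields
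$$f_G\le2^D/\mu(G').\tag{2.1}$$

The letter $c$ denotes positive constants that may change from line to line. They depend only on the dimensions and on the parameters $\kappa,\beta,R$ introduced below. We use three standard facts.

**(F1)** For $j\ge2$ and $0<u\le1$, the nonempty compact convex subsets of a fixed ball in $\mathbb R^j$ have a Hausdorff $u$-net of log-cardinality at most $cu^{-(j-1)/2}$ (Bronshtein (1976)). By Steiner's formula, the volume of the symmetric difference of two such sets is at most $c$ times their Hausdorff distance.

**(F2)** Let $H\subset\mathbb R^j$ be a convex body, $j\ge1$. The hull of $k$ uniform points misses an expected fraction at most $c(1+k)^{-2/(j+1)}$ of its volume. If $\tau(x)$ is the smallest fraction of $H$ in a closed halfspace containing $x$, then $\mu\{x\in H:\tau(x)\le u\}\le cu^{2/(j+1)}\mu(H)$ (Groemer (1974), Bárány and Larman (1988)).

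**(F3)** In a class of VC dimension $j$, the chance that some set of probability at least $\lambda$ contains none of $k$ iid points is at most $2(2k+1)^j2^{-k\lambda/2}$ (Blumer et al. (1989)).

This section concerns one class. Let $(Z_i,\delta_i)$, $i\le k$, be iid, with $Z_i$ uniform on an arbitrary convex body $C\subset\mathbb R^D$ and
$$P\{\delta=1\mid Z\}=q(X),\qquad\kappa\pi\le q\le\pi/\kappa.\tag{2.2}$$
Here $\pi,\kappa\in(0,1]$, and $q$ is unknown and merely measurable. Put
$$v=v_C,\qquad f=f_C,\qquad m=k\pi,\qquad N_k=k+(k\pi)^{(D+3)/(D+1)}.$$
Call the first $\lceil k/2\rceil$ observations the first half of the sample, and let $K$ be the convex hull of the complete cases among them. The first lemma and its proof are adapted from Brunel (2017).

**Lemma 1.** *If $m\ge1$, then $\mu(C\setminus K)\le cm^{-2/(D+1)}\mu(C)$ with probability at least $1-\exp(-m^{1/3})$.*

*Proof of Lemma 1.* We use only the bound $P\{\delta=1\mid Z\}\ge\kappa\pi$, so by John's theorem we may assume $B\subset C\subset DB$. Put $u=m^{-2/(D+1)}$. Take the $u$-neighborhoods of the members of the net in (F1), together with the empty set. This family has at most $e^{cmu}$ members, and one of them, $G$, satisfies $K\subset G$ and $\mu(G\setminus K)\le cu$.

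A fixed $G$ with $\mu(C\setminus G)\ge c_1u\mu(C)$ contains $K$ with probability at most $e^{-\kappa c_1mu/2}$. For a large constant $c_1$, the union of these events has probability at most $e^{-mu}\le\exp(-m^{1/3})$. $\Box$

The next lemma shows that the sections on which the hull loses most of the volume carry little mass. The exponent involves $d$ rather than $D$.

**Lemma 2.** *If $m^2\ge k$, then with probability at least $1-ck^{-2}$,*
$$\int_{\{v_K<2^{-s}v\}}f\le cm^{-2/(d+2)}.$$

*Proof of Lemma 2.* Put $\lambda=m^{-(2d+3)/(2d+4)}$, and apply (F3) to the events $\{Z\in H,\delta=1\}$, where $H$ is a closed halfspace. Since $m\lambda\ge k^{1/(4d+8)}$, with probability at least $1-ck^{-2}$ the hull $K$ meets every $H$ with $\mu(H\cap C)\ge\lambda\mu(C)$. Assume that this holds.

Let $x$ be an interior point of $C'$ with $v_K(x)<2^{-s}v(x)$, and let $b$ be the centroid of $C_x$. The set $(b+C_x)/2$ has volume $2^{-s}v(x)$, so it contains a point $b'\notin K_x$. Choose a nonconstant affine function $\ell$ with $\ell(x,b')=0$ and $\ell<0$ on $K$.

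Let $z_+$ maximize $\ell$ on $\{x\}\times C_x$, and let $W$ be the oscillation of $\ell$ on that set. Minkowski's inclusion $b-C_x\subset s(C_x-b)$ gives $\ell(z_+)-\ell(x,b)\ge W/(s+1)$. Since $b'$ is the midpoint of $b$ and a point of $C_x$,
$$\ell(z_+)\ge2\alpha W,\qquad\alpha=\frac1{4(s+1)}.$$

The minimum of $\ell$ on $\{x'\}\times C_{x'}$ is a convex function of $x'$, and it has a subgradient at $x$. Hence there is a closed halfspace $H'\subset\mathbb R^d$ containing $x$ such that $\ell\ge\ell(z_+)-W$ on the part of $C$ above $H'$. Consider the points
$$(1-2\alpha)z_++\alpha z_1+\alpha z_2,\qquad z_1\in\{x\}\times C_x,\quad z_2\in C\cap(H'\times\mathbb R^s).$$
They lie in $C\cap\{\ell\ge0\}$. Their projection is a translate of $\alpha(H'\cap C')$, and each of their nonempty sections contains a translate of $\alpha C_x$. As $K$ misses $\{\ell\ge0\}$, we obtain
$$\lambda\mu(C)>\mu(C\cap\{\ell\ge0\})\ge\alpha^Dv(x)\tau(x)\mu(C'),$$
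where $\tau$ is the function of (F2) for $C'$.

Let $\vartheta=4/(2d+3)<1$. Combining the last display with (2.1),
$$f(x)\mu(C')\le c\min\{1,\lambda/\tau(x)\}\le c\lambda^\vartheta\tau(x)^{-\vartheta}.$$
Since $\vartheta<2/(d+1)$, (F2) bounds the average of $\tau^{-\vartheta}$ over $C'$ by a constant. Finally, $\lambda^\vartheta=m^{-2/(d+2)}$. $\Box$

**Lemma 3.** *For a convex body $H\subset\mathbb R^d$, let $\mathcal F(H)$ consist of the densities $f_G$ with $H\subset G'$ and $\int_Hf_G\ge1/2$. For $0<\eta\le1$, this class has an $L_1$ $\eta$-net of densities with log-cardinality at most $c\eta^{-d/2}$.*

*Proof of Lemma 3.* Affine changes of $x$ preserve $L_1$ distances between densities, so assume $B\subset H\subset dB$. By (2.1), $\mu(G')\le2^{D+1}\mu(H)\le c$. Since $G'$ is convex and contains $B$, it follows that $G'\subset cB$ and $f_G\le c$.

By Brunn's theorem, $f_G^{1/s}$ is concave on $G'$. Thus
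$$G^\sharp=\{(x,t):x\in G',\ 0\le t\le f_G(x)^{1/s}\}$$
is a convex subset of a fixed ball in $\mathbb R^{d+1}$. Moreover,
$$\|f_G-f_F\|_1=\int_{G^\sharp\triangle F^\sharp}st^{s-1}\,dx\,dt\le c\,\mu(G^\sharp\triangle F^\sharp).$$
Now apply (F1). One net serves for all $H$ in normalized position, so the net can be chosen measurably in $H$. $\Box$

We also need a version of the minimum distance method of Yatracos (1985) that benefits from small noise.

**Lemma 4.** *Let $(W_i,U_i)$, $i\le k$, be iid with $U_i\in\{0,1\}$. Put $r(W)=E(U\mid W)$, $\nu=E[r(W)(1-r(W))]$ and $\|g\|=E|g(W)|$. Given $[0,1]$-valued functions $r_1,\dots,r_M$, one of them, $\hat r$, can be selected from the data so that, for every $t>0$, with probability at least $1-2e^{-t}$,*
$$\|\hat r-r\|\le c\Big(\min_j\|r_j-r\|+\sqrt{\nu T}+T\Big),\qquad T=\frac{\log M+t}{k}.$$

*Proof of Lemma 4.* Let $e_j=\|r_j-r\|$ and
$$S_{jl}=\frac1k\sum_i\big(U_i-r_j(W_i)\big)\operatorname{sign}\big(r_j(W_i)-r_l(W_i)\big).$$
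Select the index $\hat\jmath$ that minimizes $\max_l|S_{jl}|$. The summands are bounded by $1$ and have second moment at most $\nu+e_j$. By Bernstein's inequality, with probability at least $1-2e^{-t}$, for all $j$ and $l$,
$$|S_{jl}-ES_{jl}|\le c\big(\sqrt{(\nu+e_j)T}+T\big)\le e_j/2+\rho,\qquad\rho=c'(\sqrt{\nu T}+T).$$
Let $o$ minimize $e_j$. Then $|ES_{ol}|\le e_o$ for all $l$, and $|ES_{jo}|\ge\|r_j-r_o\|-e_o\ge e_j-2e_o$ for all $j$. Therefore
$$e_{\hat\jmath}/2-2e_o-\rho\le|S_{\hat\jmath o}|\le\max_l|S_{ol}|\le3e_o/2+\rho,$$
which gives $e_{\hat\jmath}\le7e_o+4\rho$. $\Box$

**Theorem 1.** *Under (2.2), there is a density estimate $\hat f$, computed from the observed data and $\pi$, such that*
$$P\big\{\|\hat f-f\|_1>cN_k^{-2/(d+4)}\big\}\le ck^{-2}.$$
*In particular, $E\|\hat f-f\|_1\le cN_k^{-2/(d+4)}$.*

Corollary 1 below shows that this order is optimal.

*Proof of Theorem 1.* We may assume that $k$ exceeds a large constant. Whenever a construction below is degenerate, let $\hat f$ be a fixed density. Put $\eta=N_k^{-2/(d+4)}$ and $t=\eta^{-d/2}=N_k\eta^2\ge k^{1/5}$.

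*Case 1: $N_k\le2k$.* Let $H$ be the hull of the $X_i$ in the first half. It is the projection of the hull of the corresponding $Z_i$. Lemma 1, applied as if every case were complete, shows that $f\in\mathcal F(H)$ with probability at least $1-ck^{-2}$.

Use the second half to compute the minimum distance estimate over the net of Lemma 3. For a net of size $M$, its error is at most $3\eta$ plus four times the largest error of the empirical measure on at most $M^2$ fixed sets (Devroye and Lugosi (2001), Chapter 6). By Hoeffding's inequality, this is at most $3\eta+c\sqrt{t/k}\le c\eta$, except with probability $2e^{-t}$.

*Case 2: $N_k>2k$.* Now $m^2\ge k$. With $\epsilon=m^{-2/(D+1)}$ we have $m/\epsilon\le N_k\le2m/\epsilon$. Also $\eta\le\epsilon$, because $D+3\ge d+4$. Condition on a first half for which the conclusions of Lemmas 1 and 2 hold. Then $\mu(K)\ge\mu(C)/2$, so $f\in\mathcal F(K')$.

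Given $X=x$ and $\delta=1$, the vector $V$ is uniform on $C_x$, whatever $q$ is. Hence, in the second half, the response $U=\delta I\{Z\in K\}$ satisfies
$$E(U\mid X,\delta)=\delta\,r(X),\qquad r=v_K/v,$$
with $0/0=0$. The noise level in this regression is
$$\nu=\int r(1-r)qf\le\frac\pi\kappa\,\frac{\mu(C\setminus K)}{\mu(C)}\le c\pi\epsilon.$$

Consider the functions $w=\max\{v_K,(1+i\eta)\mu(K)g\}$, where $i$ is an integer in $[0,1/\eta]$ and $g$ belongs to the $\eta$-net of $\mathcal F(K')$. There are at most $e^{ct}$ of them. Since $v_K\le v$, one of them satisfies $\|w-v\|_1\le2\eta\mu(C)$. Each ratio $r_w=v_K/w$ takes values in $[0,1]$, and $v|r_w-r|\le|w-v|$. Thus
$$\min_w\int|r_w-r|qf\le c\pi\eta.$$

Apply Lemma 4 to the second half, with $W=(X,\delta)$ and candidates $\delta r_w(X)$. Here $T\le ct/k\le c\pi\eta^2/\epsilon$, so both $T$ and $\sqrt{\nu T}$ are at most $c\pi\eta$. As $q\ge\kappa\pi$, the selected ratio $\hat r$ satisfies $\int|\hat r-r|f\le c\eta$, except with probability $2e^{-t}$.

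Define
$$\hat v=\frac{v_K}{\max\{\hat r,2^{-s}\}},\qquad\hat f=\frac{\hat v}{\int\hat v}.$$
Where $r\ge2^{-s}$, we have $|\hat v-v|\le2^sv|\hat r-r|$. Elsewhere $0\le\hat v\le v$. Lemma 2 therefore gives
$$\|\hat f-f\|_1\le\frac{2\|\hat v-v\|_1}{\mu(C)}\le c\eta+cm^{-2/(d+2)}\le c\eta.$$
The last step uses $(D+3)/(D+1)\le(d+4)/(d+2)$. $\Box$

## 3 Classification on Convex Sets

We first treat Model U, in which the observed vector is always uniform on a convex body. The arguments here are standard, and the lower bound constructions will be used again in Section 4.

Let $\mathcal U(\pi)$ be the class of distributions in Model U with $P\{\delta=1\}=\pi$. The value $\pi=1$ corresponds to having no missing covariates. Let $n_{a,y}$ count the observations with $\delta=a$ and $Y=y$. The *hull rule* is the plug-in rule in which $\hat g_{a,y}$ is $n_{a,y}/n$ times the uniform density on the hull of these observations. The uniform density on a null set is taken to be zero.

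**Theorem 2.** *Uniformly in $n\ge1$ and $\pi\in(0,1]$,*
$$\inf_\phi\sup_{\mathcal U(\pi)}E[L(\phi)-L(\phi_B)]\asymp\pi(1+n\pi)^{-2/(D+1)}+n^{-2/(d+1)}+n^{-1/2},$$
*where the infimum is over all data-based rules. The hull rule attains this order.*

The lower bounds use a form of Assouad's lemma. Write $\mathrm{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. This quantity is subadditive over products. For Poisson processes with intensities $\lambda$ and $\lambda'$, it is at most $\int(\sqrt\lambda-\sqrt{\lambda'})^2$.

**Lemma 5.** *Consider distributions indexed by $\theta\in\{-1,1\}^J$ and by a parameter $\xi$ with a fixed prior. Suppose that $g_{a,1}-g_{a,0}=\theta_j\Delta$ on $A_j$, where the function $\Delta$ and the disjoint sets $A_1,\dots,A_J$ do not depend on $(\theta,\xi)$. Let $Q_\theta$ be the law of an observed sample of Poisson$(n)$ size, averaged over $\xi$. If $\mathrm{Hel}^2(Q_\theta,Q_{\theta'})\le1/16$ whenever $\theta$ and $\theta'$ differ in one coordinate, then every rule based on $n$ observations satisfies*
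$$\sup_{\theta,\xi}E\,\mathcal E_a(\phi)\ge\frac14\sum_j\int_{A_j}|\Delta|.$$

*Proof of Lemma 5.* Let $\theta$ and $\theta'$ differ in coordinate $j$ only. The total variation distance between the averaged laws of $k$ observations is nondecreasing in $k$. Its Poisson average is the distance between $Q_\theta$ and $Q_{\theta'}$, which is at most $1/4$. A Poisson$(n)$ variable is at least $n$ with probability at least $1/2$, so the distance at $k=n$ is at most $1/2$.

At a point of $A_j$ with $\Delta\ne0$, the Bayes decisions under $\theta$ and $\theta'$ are opposite. The two probabilities of disagreeing with them therefore sum to at least $1/2$. Average over $\theta$ and use (1.1). $\Box$

*Proof of Theorem 2.* Given the counts, (F2) bounds the expectation of $\|\hat g_{a,y}-g_{a,y}\|_1$ by
$$\Big|\frac{n_{a,y}}n-P\{\delta=a,Y=y\}\Big|+\frac cn\,n_{a,y}(1+n_{a,y})^{-2/(j+1)},$$
where $j=D$ if $a=1$ and $j=d$ if $a=0$. The second term is increasing and concave in $n_{a,y}$. Jensen's inequality and (1.2) give the upper bound.

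In the lower bounds, $p=P\{Y=1\}$ and $\gamma>0$ is a sufficiently small constant. The next two constructions have $P\{\delta=1\mid Y\}=\pi$. They are valid both in Model U and in Model S with $q_0=q_1\equiv\pi$.

*(I) The class probabilities.* Take $C_0=C_1=[0,1]^D$, $J=1$ and $p=(1+\theta\gamma n^{-1/2})/2$. Then $\mathrm{Hel}^2\le c\gamma^2$. Lemma 5 gives lower bounds of order $\pi n^{-1/2}$ for $\mathcal E_1$ and $(1-\pi)n^{-1/2}$ for $\mathcal E_0$.

*(II) The boundary.* Write $z=(\zeta,t)$ with $t\in\mathbb R$, put $\Gamma(\zeta)=D+1-\|\zeta\|^2$, and define
$$C[b_-,b_+]=\{(\zeta,t):\zeta\in[0,1]^{D-1},\ -\Gamma(\zeta)+b_-(\zeta)\le t\le\Gamma(\zeta)+b_+(\zeta)\}.\tag{3.1}$$
This is a convex body whenever $b_\pm$ are smooth, are bounded by $1$, and have Hessians of operator norm at most $2$.

Let $1/\varepsilon=\lceil(1+n\pi)^{1/(D+1)}\rceil$, and divide $[0,1]^{D-1}$ into cubes of side $\varepsilon$. Let $\psi_j$ be a fixed nonzero, nonnegative smooth bump, rescaled to have support inside the $j$th cube. Take
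$$b_\theta=\gamma\varepsilon^2\sum_j\theta_j\psi_j,\qquad C_1=C[b_\theta,b_\theta],\qquad C_0=C[0,0],\qquad p=2/3.$$
The perturbation only translates chords in the last coordinate. Volumes and the law of the incomplete cases therefore do not depend on $\theta$, and $\mathrm{Hel}^2\le c\gamma n\pi\varepsilon^{D+1}\le c\gamma$. On $A_j=\{\Gamma-\gamma\varepsilon^2\psi_j<t<\Gamma\}$ we have $g_{1,1}-g_{1,0}=\theta_j\pi/(3\mu(C_0))$. Lemma 5 gives a lower bound of order $\pi\varepsilon^2$ for $\mathcal E_1$.

The term $n^{-2/(d+1)}$ is dominated by the other two if $d=1$ or $\pi\ge1/2$. Otherwise, carry out (II) in $\mathbb R^d$ with $1/\varepsilon=\lceil n^{1/(d+1)}\rceil$, and take the products of the resulting bodies with $[0,1]^s$. Then $\mathrm{Hel}^2\le c\gamma n\varepsilon^{d+1}\le c\gamma$, and Lemma 5 gives a lower bound of order $(1-\pi)\varepsilon^2$ for $\mathcal E_0$. $\Box$

## 4 Classification with Missing Covariates

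We turn to Model S. With $p_y=P\{Y=y\}$, the Bayes rule is determined by
$$g_{1,y}(z)=p_y\,q_y(x)\frac{I\{z\in C_y\}}{\mu(C_y)},\qquad g_{0,y}(x)=p_y\,(1-q_y(x))f_{C_y}(x).\tag{4.1}$$

The rule in Theorem 4 of Demirdjian and Mojirsheibani (2018) has the uniform density on $C_y'$ in place of $f_{C_y}$. This agrees with (4.1) when each body has sections of constant volume, but in general it is not the Bayes rule in either model. For example, let $d=s=1$, $C_0=[0,1]^2$, $C_1=\{(x,t):0\le t\le2x\le2\}$ and $p_1=2/5$, and consider incomplete cases.

- In Model S with $q_y\equiv1/2$, their rule always predicts $0$, while the Bayes rule is $I\{x>3/4\}$.
- In Model U with $P\{\delta=1\mid Y\}=1/2$, their rule is $I\{x<1/6\}$, while the Bayes rule always predicts $0$.

All our excess risks are relative to the Bayes rule.

To obtain rates we impose smoothness on the mechanism. For $0<\beta<\infty$ and $R>0$, let $\mathcal W(\beta,R)$ be the usual Hölder ball on $[0,1]^d$: all derivatives of order at most $\lceil\beta\rceil-1$ are bounded by $R$, and those of the highest order are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $R$. For $0<u\le1$, it has a sup-norm $u$-net of log-cardinality at most $cu^{-d/\beta}$, with $c$ locally bounded in $\beta$ (Kolmogorov and Tikhomirov (1959)). Let $\mathcal W(\infty,R)$ consist of the constants in $[-R,R]$, and in that case read $\beta/(2\beta+d)$ as $1/2$.

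For $\pi\in(0,1)$ and $\kappa\in(0,1/2]$, put $\sigma=\pi(1-\pi)$. Let $\mathcal S=\mathcal S(\pi,\beta,R,\kappa)$ consist of the distributions in Model S such that, for $y=0,1$,
$$C_y'\subset[0,1]^d,\qquad(q_y-\pi)/\sigma\in\mathcal W(\beta,R),\qquad q_y\ge\kappa\pi.$$
The first condition only fixes the scale for the Hölder norm. The class probabilities and the convex bodies are otherwise arbitrary.

Our classifier treats the classes separately. Suppose that class $y$ has $k$ observations. Let $\hat p_y=k/n$, and let $K_y$ and $\hat f_y$ be the hull and the estimate of Section 2. Define $\hat q_y$ as follows.

- If $k\sigma<1$, take $\hat q_y=\pi$.
- If $k\sigma\ge1$ and $\beta=\infty$, take the mean of the $\delta_i$ in the class, truncated to $[\pi-R\sigma,\pi+R\sigma]$.
- Otherwise put $u=(k\sigma)^{-\beta/(2\beta+d)}$ and apply Lemma 4 to the pairs $(X_i,\delta_i)$. The candidates are the functions $\pi+\sigma w$, truncated to $[0,1]$, with $w$ in a $u$-net contained in $\mathcal W(\beta,R)$.

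Let $\phi_n$ be the plug-in rule obtained by substituting $\hat p_y,\hat q_y,K_y,\hat f_y$ for $p_y,q_y,C_y,f_{C_y}$ in (4.1).

**Theorem 3.** *Define*
$$\begin{aligned}\rho_1&=\pi(1+n\pi)^{-\frac2{D+1}}+\frac\pi{\sqrt n}+\sigma(1+n\sigma)^{-\frac\beta{2\beta+d}},\\\rho_0&=(1-\pi)\Big(n+(n\pi)^{\frac{D+3}{D+1}}\Big)^{-\frac2{d+4}}+\frac{1-\pi}{\sqrt n}+\sigma(1+n\sigma)^{-\frac\beta{2\beta+d}}.\end{aligned}$$
*There is a constant $c=c(d,s,\beta,R,\kappa)$ such that, for all $n\ge1$, $\pi\in(0,1)$ and $a\in\{0,1\}$,*
$$c^{-1}\rho_a\le\inf_\phi\sup_{\mathcal S}E\,\mathcal E_a(\phi)\le\sup_{\mathcal S}E\,\mathcal E_a(\phi_n)\le c\rho_a.$$
*Consequently the minimax excess risk has order $\rho_0+\rho_1$. For each fixed distribution in $\mathcal S$ with $\beta<\infty$, also $\mathcal E_a(\phi_n)=O(\rho_a)$ almost surely.*

For fixed $\pi$, the total rate is $n^{-2/(D+1)}+n^{-\beta/(2\beta+d)}$. The first term of $\rho_0$ changes regime at $\pi\asymp n^{-2/(D+3)}$. Above this level, the recorded values of $V$ reduce that term, although $V$ is absent from the observation being classified.

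For example, take $d=s=2$ and $\beta=\infty$. For fixed $\pi$ we get $\rho_0\asymp n^{-7/15}$. By comparison, the bodies can only be estimated at the rate $n^{-2/5}$, and rules that discard the $V_i$ cannot do better than $n^{-1/3}$ (Corollary 1). For $\pi=n^{-1/4}$, the first term of $\rho_0$ determines the total rate, which is $n^{-7/20}$.

*Proof of Theorem 3.* We begin with the upper bounds. Condition on the labels, let class $y$ have $k\ge1$ observations, and put
$$e_1=\int|\hat q_y-q_y|f_{C_y},\qquad e_2=\frac{\mu(C_y\setminus K_y)}{\mu(C_y)},\qquad e_3=\|\hat f_y-f_{C_y}\|_1.$$
Both $q_y$ and $\hat q_y$ are at most $(1+R)\pi$, and both $1-q_y$ and $1-\hat q_y$ are at most $(1+R)(1-\pi)$. The triangle inequality gives
$$\begin{aligned}\|\hat g_{1,y}-g_{1,y}\|_1&\le c\pi|\hat p_y-p_y|+\tfrac kn(e_1+c\pi e_2),\\\|\hat g_{0,y}-g_{0,y}\|_1&\le c(1-\pi)|\hat p_y-p_y|+\tfrac kn\big(e_1+c(1-\pi)e_3\big).\end{aligned}\tag{4.2}$$
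If $k=0$, only the first terms are present.

Condition (2.2) holds with $\kappa$ replaced by $\min\{\kappa,1/(1+R)\}$. Lemma 1 and Theorem 1 therefore give
$$Ee_2\le c(1+k\pi)^{-2/(D+1)},\qquad Ee_3\le cN_k^{-2/(d+4)}.$$
We also claim that
$$Ee_1\le c\sigma(1+k\sigma)^{-\beta/(2\beta+d)}.$$
This is immediate if $k\sigma<1$. If $\beta=\infty$, it follows from $q_y(1-q_y)\le c\sigma$. In the remaining case, Lemma 4 applies with approximation error at most $\sigma u$, with $\nu\le c\sigma$, and with $\log M\le ck\sigma u^2$, where $k\sigma u^2\ge1$. For $\lambda\ge1$ it yields
$$P\{e_1>c\lambda\sigma u\}\le2\exp(-\lambda k\sigma u^2),\tag{4.3}$$
and integration over $\lambda$ proves the claim.

Each of the three bounds, multiplied by $k$, is nondecreasing in $k$. We may thus replace $k$ by $n$ after taking conditional expectations in (4.2). Since $E|\hat p_y-p_y|\le n^{-1/2}$, the upper bounds follow from (1.2).

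For the almost sure statement, a class with $p_y=0$ contributes no error. A class with $p_y>0$ has $k\ge np_y/2$ except with exponentially small probability. The failure probabilities in Lemma 1, Theorem 1 and (4.3) are then summable in $n$. Also $|\hat p_y-p_y|=O(\sqrt{\log n/n})$ almost surely, which is negligible when $\beta<\infty$. The Borel–Cantelli lemma gives the statement.

We now prove the lower bounds. Constructions (I) and (II) supply the first two terms of $\rho_1$ and the second term of $\rho_0$. Two more constructions are needed. Fix a nonzero smooth function $\omega$, compactly supported in $(0,1)^d$, with $|\omega|\le1$ and $\int\omega=0$. For a cube $A_j=x_j+(0,h)^d$, write $\omega_j(x)=\omega((x-x_j)/h)$.

*(III) The mechanism.* Take $C_0=C_1=[0,1]^D$, $p_1=1/2$ and $q_0=\pi$. For $\beta<\infty$, divide $[0,1]^d$ into cubes $A_j$ of side $h$, where $1/h=\lceil(1+n\sigma)^{1/(2\beta+d)}\rceil$, and set
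$$q_1=\pi+\sigma\gamma h^\beta\sum_j\theta_j\omega_j.$$
For small $\gamma$ these distributions belong to $\mathcal S$. Since $1/\pi+1/(1-\pi)=1/\sigma$, we have $\mathrm{Hel}^2\le c\gamma^2n\sigma h^{2\beta+d}\le c\gamma^2$. For either value of $a$, $g_{a,1}-g_{a,0}=\pm(q_1-\pi)/2$. Lemma 5 gives a lower bound of order $\sigma h^\beta$ for both $\mathcal E_0$ and $\mathcal E_1$. For $\beta=\infty$, argue in the same way with $J=1$ and $q_1=\pi+\theta\gamma\sigma(1+n\sigma)^{-1/2}$.

*(IV) The section volumes.* Put $m=n\pi$ and $N=N_n$, and take $p_1=1/2$ and $q_0=q_1\equiv\pi$. We shall choose $h\asymp N^{-1/(d+4)}$ with $h\le N^{-1/(d+4)}$, and $J\asymp h^{-d}$ disjoint cubes $A_j$ of side $h$. The bodies will be of the form (3.1), with $C_0$ fixed and
$$v_{C_1}-v_{C_0}=c_0\gamma h^2\sum_j\theta_j\omega_j\tag{4.4}$$
for a constant $c_0>0$.

Under (4.4) the two bodies have equal volume. Their section volumes are bounded above and below on $[0,1]^d$, so the incomplete cases contribute at most $c\gamma^2nh^{d+4}\le c\gamma^2$ to $\mathrm{Hel}^2$. If the complete cases of class 1 contribute at most $c\gamma$, then Lemma 5 gives the required lower bound of order $(1-\pi)h^2$ for $\mathcal E_0$.

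For $s=1$, let $1/h=\lceil N^{1/(d+4)}\rceil$, use all cubes of the grid, and take $C_0=C[0,0]$ and $C_1=C[0,\gamma h^2\sum_j\theta_j\omega_j]$. The complete cases contribute at most $c\gamma mh^{d+2}\le c\gamma$, because $m\le N^{(d+2)/(d+4)}$.

For $s\ge2$, the complete cases could detect such a perturbation. We hide it under larger random bumps, chosen so that their randomness does not affect the section volumes. Let $1/\varepsilon=\lceil N^{1/(D+3)}\rceil$, and let $1/h$ be the least multiple of $3/\varepsilon$ that is at least $N^{1/(d+4)}$. Then $1/h\le7N^{1/(d+4)}$. Since $m\le N^{(D+1)/(D+3)}$,
$$m\varepsilon^{D+1}\le1,\qquad mh^{d+4}\varepsilon^{-2}\le4.\tag{4.5}$$

Write $\zeta=(x,u)$ with $u\in[0,1]^{s-1}$. Choose smooth $[0,1]$-valued functions $\Psi$ on $\mathbb R^d$ and $\chi_1,\chi_2,\chi_3$ on $\mathbb R^{s-1}$, all of period one in each coordinate and vanishing near the boundary of the unit cube. Require that $\Psi=1$ on $[1/3,2/3]^d$, and that the $\chi_i$ have disjoint supports and the same integral $c_0>0$ over the unit cube. Let $A_1,\dots,A_J$ be the $(3h)^{-d}$ cubes of the $h$-grid of $[0,1]^d$ that lie in $\varepsilon(\mathbb Z^d+[1/3,2/3]^d)$. Put
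$$\psi_i(x,u)=\gamma\varepsilon^2\Psi(x/\varepsilon)\chi_i(u/\varepsilon),\qquad S_\theta(x)=(h/\varepsilon)^2\sum_j\theta_j\omega_j(x).$$

For each cube $F$ of the $\varepsilon$-grid of $[0,1]^{D-1}$, independently draw $\xi_F$ uniformly from the triangle $\{\xi\in[0,1]^3:\xi_1+\xi_2+\xi_3=1\}$. On $F$ define
$$b_{\theta,\xi}=(\xi_{F,1}+S_\theta)\psi_1+\xi_{F,2}\psi_2+\xi_{F,3}\psi_3.$$
Since $h\le\varepsilon$, this function and its second derivatives are bounded by $c\gamma$. Thus $C_1=C[0,b_{\theta,\xi}]$ and $C_0=C[0,\psi_1]$ are convex bodies. The coordinates of $\xi_F$ sum to one and $\Psi(x/\varepsilon)=1$ on each $A_j$, so integration over $u$ gives (4.4) for every $\xi$. In particular, the law of the incomplete cases does not depend on $\xi$.

In the Poisson sample, the complete cases of class 1 form a Poisson process on $C_1$ with intensity $\lambda=m/(2\mu(C_0))\le cm$. Outside the layers
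$$\Lambda_{F,i}=\{(\zeta,t):\zeta\in F,\ \psi_i(\zeta)>0,\ -\psi_i(\zeta)\le t-\Gamma(\zeta)\le2\psi_i(\zeta)\},$$
the body $C_1$ does not depend on $(\theta,\xi)$. The restrictions of the process to the sets $\Lambda_F=\bigcup_i\Lambda_{F,i}$ remain independent after averaging over $\xi$, so we may treat them one at a time.

As reference law, take a Poisson process of intensity $\lambda$ on all of $\Lambda_F$. For a configuration of points, let $T_i^\theta$ be the largest of $0$ and the numbers
$$\frac{t-\Gamma(\zeta)}{\psi_i(\zeta)}-S_\theta(x)I\{i=1\},$$
as $(\zeta,t)$ ranges over its points in $\Lambda_{F,i}$. The configuration lies in $C_1$ exactly when $\xi_{F,i}\ge T_i^\theta$ for $i=1,2,3$. Its likelihood ratio is the indicator of this event multiplied by
$$A=\exp\{\lambda\mu(\Lambda_F\setminus C_1)\}=\exp\Big\{5\lambda\int_F\psi_1\Big\},$$
where we used $\int\omega=0$. The number $A$ does not depend on $(\theta,\xi)$, and $A\le c$ by (4.5). Averaging over the triangle, we find that the likelihood ratio of the mixture is
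$$A\,\big(1-T_1^\theta-T_2^\theta-T_3^\theta\big)_+^2.\tag{4.6}$$

The square root of (4.6) is $\sqrt A$-Lipschitz in $T_1^\theta$, which is the reason for using three bumps. Changing $\theta_j$ leaves $T_2^\theta$ and $T_3^\theta$ unchanged. It changes $T_1^\theta$ by at most $2(h/\varepsilon)^2$, and only if $\Lambda_{F,1}$ contains a point with $x\in A_j$. Under the reference law, that event has probability at most $3\lambda\gamma\varepsilon^2h^d\varepsilon^{s-1}$. Exactly $\varepsilon^{-(s-1)}$ cubes $F$ lie above $A_j$. By subadditivity and (4.5), the complete cases contribute at most
$$c\,\varepsilon^{-(s-1)}(h/\varepsilon)^4\,\gamma mh^d\varepsilon^{s+1}=c\gamma\,mh^{d+4}\varepsilon^{-2}\le c\gamma.$$
This completes (IV). Every term of $\rho_0$ and $\rho_1$ has now been obtained as a lower bound. $\Box$

**Corollary 1.**

*(i) In the setting of Theorem 1, even if $q\equiv\pi$ is known, every estimate satisfies $\sup_CE\|\hat f-f_C\|_1\ge c^{-1}N_k^{-2/(d+4)}$.*

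*(ii) Every rule whose component $\phi_0$ uses only the data $(X_i,\delta_i,Y_i)$ satisfies $\sup_{\mathcal S}E\,\mathcal E_0(\phi)\ge c^{-1}(1-\pi)n^{-2/(d+4)}$.*

*Proof of Corollary 1.* For (i), use (IV) with $n=k$ and with all observations drawn from $C_1$, which only doubles the intensities. The loss $\|\hat f-f_{C_1}\|_1$ is at least the integral of $|f_{C_1}-f_{C_0}|$ over the set where $I\{\hat f>f_{C_0}\}\ne I\{f_{C_1}>f_{C_0}\}$. The proof of Lemma 5 applies to this integral and gives order $h^2$.

For (ii), use the bodies of (IV) with $n$ in place of $N$. By (4.4), the law of $(X,\delta,Y)$ does not depend on $\xi$, and $\mathrm{Hel}^2\le c\gamma^2nh^{d+4}\le c\gamma^2$. Lemma 5 finishes the proof. $\Box$

The rule $\phi_n$ depends on $\pi$, $\beta$ and $R$. A standard hold-out step removes this dependence, and gives strong consistency with no assumption on the mechanism.

**Theorem 4.** *There is a sequence of rules $\phi_n^*$, depending only on $d$ and $s$, with the following properties.*

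*(i) $L(\phi_n^*)\to L(\phi_B)$ almost surely for every distribution of $(Z,\delta,Y)$.*

*(ii) For every fixed $(\pi,\beta,R,\kappa)$ and $a=0,1$, $\sup_{\mathcal S}E\,\mathcal E_a(\phi_n^*)=O(\rho_a)$.*

*(iii) On $\mathcal U(\pi)$, $\phi_n^*$ attains the rate of Theorem 2.*

*Proof of Theorem 4.* Let $n\ge2$, $l=\lceil\log n\rceil$ and $n'=\lfloor n/2\rfloor$. From the first $n-n'$ observations, construct candidates $\phi^{(1)},\phi^{(2)},\dots$ in the following order, extending estimated mechanisms by $1/2$ outside $[0,1]^d$.

1. The cubic histogram rule for $(X,\delta V,\delta)$ with side $n^{-1/(2D+2)}$, which is strongly consistent for every distribution (Devroye et al. (1996), Chapter 9).
2. The hull rule.
3. The rule of Theorem 3 with $\pi=1/2$, $\beta=\infty$ and $R=2$.
4. The rules of Theorem 3 with $\pi=1/2$, $\beta\in\{1/l,2/l,\dots,l\}$ and $R\in\{1,\dots,l\}$.

For each $a$, select the index $j$ that minimizes $\sqrt{(\log j)/n'}$ plus the frequency of $\{\phi^{(j)}\ne Y,\delta=a\}$ in the remaining data. By Hoeffding's inequality and $\sum_jj^{-2}<2$, with probability at least $1-4e^{-2t}$,
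$$\mathcal E_a(\phi_n^*)\le\min_j\Big\{\mathcal E_a(\phi^{(j)})+2\sqrt{\frac{\log j}{n'}}\Big\}+2\sqrt{\frac t{n'}}.$$
Taking $j=1$ and $t=\log n$ proves (i) by the Borel–Cantelli lemma. Integrating over $t$, with $j=2$ and $j=3$ respectively, proves (iii) and the case $\beta=\infty$ of (ii).

For $\beta<\infty$, put $\beta'=\lfloor\beta l\rfloor/l$. For large $n$ we have $\mathcal S\subset\mathcal S(1/2,\beta',R',\kappa\pi)$, with an integer $R'$ that does not depend on $n$. The upper bound constant of Theorem 3 stays bounded as $\beta'\to\beta$, and $n^{-\beta'/(2\beta'+d)}\le e\,n^{-\beta/(2\beta+d)}$. The penalty of the corresponding candidate is $O(\sqrt{\log\log n/n})$, which is of smaller order. This proves (ii). $\Box$
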